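\documentclass{scrartcl}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\med}{\mathit{med}}
\newcommand{\diam}{\mathit{diam}}
\newcommand{\Q}{\mathcal{Q}}

\title{The Price of Median-Based Shortlisting \\ in Participatory Budgeting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The median rule of Rey, Endriss and de Haan shortlists proposals for participatory budgeting by clustering them. It requires every cluster to be represented by its median and every proposal by a nearest median. Subject to this, it minimises the radius, the largest distance from a proposal to its representative. We determine the worst-case ratio between this radius and that of the best unconstrained shortlist. For $m$ proposals of equal cost in an arbitrary metric space, and $K<m$ places on the shortlist, the ratio is
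\[\Theta\left(\min\left\{2^K,\ \frac{m-K}{\log(m-K+1)}\right\}\right).\]
Its supremum over $m$ is exactly $2^{K+1}-2$, already on a line. The lower bounds apply to every rule that meets the two requirements. For general metrics we also show that the radius of the rule is NP-hard to approximate within $m^{1-\varepsilon}$ and that, contrary to an earlier claim, the rule can be wasteful.
\end{abstract}

\section{Introduction}

In participatory budgeting (PB), residents first suggest projects and later vote on which ones to fund. In between, the suggestions have to be cut down to a ballot of manageable length. The cut can be severe: in Cambridge, Massachusetts, over a thousand proposals are reduced to about twenty \citep{EHX26}. An organiser would like to be able to tell the author of every rejected proposal that something similar is on the ballot.

\citet{REH21} formalised this step in their end-to-end model of PB. Their \emph{median rule} places the proposals in a metric space, groups them into clusters, and shortlists one representative per cluster. It imposes two requirements:
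\begin{itemize}
\item The representative of a cluster is its median, the member with the least total distance to the other members;
\item No proposal is closer to another representative than to its own.
\end{itemize}
Among the affordable clusterings of this kind, the rule picks one of least \emph{radius}, which is the largest distance between a proposal and its representative. Hence no rule that meets both requirements achieves a smaller radius.

How good is this radius? Suppose that all projects cost the same, so that the shortlist has some number $K$ of places, and compare with the best radius of any $K$ proposals. The first requirement alone costs a factor of at most two. The second alone costs nothing. In this paper we determine what they cost together, and call this factor the \emph{price} of the median rule.

\medskip

Our contribution has two parts. The first consists of lower bounds. With $m$ proposals of equal cost, we construct metric spaces on which the price is of order $\min\{2^K,(m-K)/\log(m-K+1)\}$. If $K\geq 2\log(m-K)$, the proposals can even be placed on a line. When $m$ is unrestricted, the price on a line approaches $2^{K+1}-2$. It does so even if the rule is given any fixed number of additional places, and it remains exponential in $K$ if the second requirement is relaxed by any constant factor. For general metrics, we also show that the radius of the rule is NP-hard to approximate within $m^{1-\varepsilon}$, and that the rule may shortlist a single project however many places it has.

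The second part shows that the lower bounds on the price are tight for equal costs in arbitrary metric spaces. The bound $2^{K+1}-2$ follows from a short merging argument. The bound in terms of $m-K$ is the most demanding result of the paper. We prove that one of two clusterings is good enough: either one that minimises the total distance, or one found by local improvement from a shortlist of optimal radius.

\paragraph{Related work.}
The closest work is that of \citet{REH21}. They study axioms and incentives for the median rule and point to $k$-median algorithms as a way of coping with its computational hardness. They do not bound its radius. Later work on the first stage of PB includes games between proposers \citep{FJKLP25} and a general agenda for shortlisting \citep{EHX26}.

The clusterings that meet both requirements are the fixed points of the alternating heuristic of \citet{Mara64}, the discrete counterpart of the algorithm of \citet{Lloy82}. It is well known that such heuristics can stop at a bad fixed point \citep[see, e.g.,][]{ABCKVW15}. Our lower bounds concern the \emph{best} fixed point, so the price is a price of stability in the sense of \citet{ADKTWR08}. Other stability notions have been studied for jurisdiction formation \citep{BLSW08} and for clustering \citep{AAKKMSV22}. \citet{AlSh17} treat radius and total distance as joint objectives. Since total distance is minimised at a fixed point, the price is easily seen to be at most $m-K$. We know of no sharper earlier upper bound, and of no earlier lower bound that applies to all fixed points.

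Some of our tools are standard. Chains of weighted points at geometrically growing distances appear in lower bounds on the running time of Lloyd's algorithm \citep{Vatt11}. The swap in Lemma~\ref{lem:vacant} is the basic step of local search for $k$-median \citep{AGKMMP04}.

\paragraph{Paper outline.}
Section~\ref{sec:model} defines the price and states the main theorem. Section~\ref{sec:example} gives a small example. The lower bounds and the hardness result are in Section~\ref{sec:lower}, and the upper bounds are in Section~\ref{sec:upper}.

\section{The Model}
\label{sec:model}

We recall the part of the end-to-end model that we need, define the price, and collect three elementary tools. All logarithms are binary.

\subsection{Basic Notation and Terminology}

Let $X=\{p_1,\ldots,p_m\}$ be the set of projects proposed by at least one agent. The median rule ignores who proposed what. There is a budget limit $b$, each project $p$ has a cost $0<c(p)\leq b$, and $\delta$ is a metric on $X$. We write $\delta(p,S)=\min_{s\in S}\delta(p,s)$. The \emph{median} $\med(V)$ of a non-empty set $V\subseteq X$ is the project $x\in V$ that minimises $\sum_{p\in V}\delta(p,x)$, with ties going to the lowest index.

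\begin{definition}[Voronoi Partition]
Let $\alpha\geq 1$. A partition of $X$ into clusters is \emph{$\alpha$-Voronoi} if, for all clusters $V,V'$ and all $p\in V$,
\[\delta(p,\med(V))\leq\alpha\cdot\delta(p,\med(V')).\]
For $\alpha=1$ we call it a \emph{Voronoi partition}. Its \emph{radius} is the maximum of $\delta(p,\med(V))$ over all clusters $V$ and all $p\in V$.
\end{definition}

\noindent The partition with a single cluster is always Voronoi.

\subsection{The Median Rule and its Price}

\begin{definition}[Median Rule; \citealp{REH21}]
Let $k$ be a positive integer. Among the Voronoi partitions whose medians cost at most $kb$ in total, the \emph{$k$-median rule} selects one of least radius and shortlists its medians.
\end{definition}

\noindent None of our results depends on how ties between partitions are broken.

The benchmark is the least value of $\max_{p\in X}\delta(p,S)$ over all sets $S\subseteq X$ of cost at most $kb$. With unequal costs, the rule can miss this benchmark by an unbounded factor for a simple reason. Take $k+1$ pairs of projects, with distance $1$ inside each pair and distance $\Delta>1$ between pairs. In each pair, let the project of lower index cost $b$ and the other cost $b/(k+1)$. The cheap projects cover everything within distance $1$. In a partition of radius less than $\Delta$, all $k+1$ expensive projects are medians, which is too costly.

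From now on, \emph{all projects have cost $1$}. The shortlist then has $K=\lfloor kb\rfloor$ places. We assume $K<m$, and write $q=m-K$ for the number of proposals that must be rejected.

\begin{definition}[Price]
Let $\ell_K(X)$ be the least radius of a Voronoi partition of $X$ with at most $K$ clusters, and let
\[r_K(X)=\min_{S\subseteq X,\ |S|=K}\ \max_{p\in X}\delta(p,S).\]
The \emph{price} $\rho(K,m)$ is the supremum of $\ell_K(X)/r_K(X)$ over all metric spaces $X$ with $m$ projects.
\end{definition}

\noindent Thus $\ell_K$ is the radius achieved by the median rule, $r_K$ is the optimal $K$-centre radius, and $\ell_K\geq r_K>0$. Our main result is the following.

\begin{theorem}
\label{thm:main}
For unit costs and all $1\leq K<m$,
\[\rho(K,m)=\Theta\left(\min\left\{2^K,\ \frac{m-K}{\log(m-K+1)}\right\}\right),\]
with absolute implied constants. Moreover, $\sup_m\rho(K,m)=2^{K+1}-2$.
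\end{theorem}

\subsection{Three Elementary Tools}

The first tool is the alternating heuristic, run on one cluster at a time. For $S\subseteq X$ with $|S|=K$, let $\Phi(S)=\sum_{p\in X}\delta(p,S)$. Assign every project to its nearest member of $S$, breaking ties by index, and let $V_s$ be the \emph{cell} of projects assigned to $s$. A \emph{move} picks some $s\in S$ with $\med(V_s)\neq s$ and replaces it by $x=\med(V_s)$. Note that $x\notin S$ and $\delta(x,s)=\delta(x,S)$.

\begin{lemma}
\label{lem:moves}
Moves never increase $\Phi$. Every maximal sequence of moves is finite and ends in the set of medians of a Voronoi partition with $K$ clusters.
\end{lemma}

\begin{proof}
By the definition of the median, a move either decreases $\Phi$, or keeps $\Phi$ fixed and decreases the sum of the indices in $S$. If no move is possible, the cells form a Voronoi partition whose set of medians is $S$.
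\end{proof}

The second tool adds a place to the shortlist without changing $q$.

\begin{lemma}
\label{lem:pad}
Let $X^+$ be obtained from $X$ by adding a project whose distance from $X$ exceeds the diameter of $X$. Then $r_{K+1}(X^+)\leq r_K(X)$ and $\ell_{K+1}(X^+)\geq\ell_K(X)$.
\end{lemma}

\begin{proof}
For the first inequality, shortlist the new project. For the second, take a Voronoi partition of $X^+$ with at most $K+1$ clusters. If the new project is alone in its cluster, the other clusters form a Voronoi partition of $X$. Otherwise the radius exceeds $\diam(X)\geq\ell_K(X)$.
\end{proof}

The third tool lets us put several projects at the same position on a line. A \emph{weak} $\alpha$-Voronoi partition is defined like an $\alpha$-Voronoi partition, except that any member of a cluster that minimises the total distance may be designated as its median.

\begin{lemma}
\label{lem:copies}
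Place finitely many projects on a line, possibly at equal positions. Suppose that every weak $\alpha$-Voronoi partition with at most $K$ clusters leaves some project at distance more than $\ell$ from all medians. Then this remains true after any sufficiently small perturbation of the positions.
\end{lemma}

\begin{proof}
Otherwise there are counterexamples for a sequence of perturbations tending to zero. Infinitely many of them have the same clusters and the same medians. Being a counterexample is expressed by weak inequalities between continuous functions of the positions, so it passes to the limit.
\end{proof}

\section{An Introductory Example}
\label{sec:example}

One might expect that an unused place can always be filled by turning a rejected project into a cluster of its own. However, this changes the other clusters, and so their medians may move.

A shortlisting rule is \emph{non-wasteful} if its shortlist always costs at least $b$ or contains all proposals. Proposition~4 in the extended version of \citet{REH21} states that the $k$-median rule is non-wasteful for every metric when $k\geq 2$. Its proof uses the step just described. The following example shows that the statement fails.

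\begin{proposition}
\label{prop:waste}
For all integers $k\geq 1$ and $b\geq 2$, there is a metric space with $2kb+3$ projects of cost $1$ on which the $k$-median rule shortlists exactly one project.
\end{proposition}

\begin{proof}
Let $K=kb$. Take a project $o$ and $K+1$ pairs of twins. The distance from $o$ to any other project is $1$, twins are at distance $1/2$, and projects in different pairs are at distance $1+1/(4K-2)$. This is a metric. In a set consisting of $o$ and $j\geq 1$ whole pairs, the total distance is $2j$ from $o$, while from any twin it is
\[2j-\frac12+\frac{j-1}{2K-1}.\]
So $o$ is the median of this set if and only if $j=K+1$. In particular, the partition with one cluster has radius $1$.

Now take a Voronoi partition with at least two and at most $K$ clusters. The number $j$ of pairs that contain no median satisfies $1\leq j\leq K$. If $o$ were a median, its cluster would consist of $o$ and exactly these $j$ pairs, which we have just excluded. So $o$ is not a median, and these pairs are at distance more than $1$ from all medians. The rule therefore returns $\{o\}$.
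\end{proof}

\section{Lower Bounds}
\label{sec:lower}

Our constructions use \emph{bunches} of nearly identical proposals. Each contains a chain of bunches whose sizes halve, while their distances from a popular region grow by a factor less than two. If one bunch of the chain contains a median and its larger neighbour does not, then the neighbour joins the cluster and pulls the median away. A single median in the chain therefore forces more medians than the shortlist can hold.

\subsection{General Metric Spaces}

Let $G$ be a graph with $n\geq 1$ vertices and let $t\geq 0$ be an integer. We build a space $X(G,t)$ from a bunch $B_v$ of at least $2^{t+2}$ projects for each vertex $v$, and bunches $T_0,\ldots,T_t$ with $|T_j|=2^{t-j}$. We call $T_0\cup\dots\cup T_t$ the \emph{tail}. Distinct projects in the same bunch are at distance $\eta=1/(2|X(G,t)|)$. Between bunches, we set
\[
\delta(T_i,T_j)=|2^i-2^j|,\qquad
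\delta(T_j,B_v)=2^j+1,\qquad
\delta(B_u,B_v)=\begin{cases}\frac32&\text{if $uv$ is an edge,}\\ 2+\frac1{2n}&\text{otherwise.}\end{cases}
\]
This is a metric. Indeed, the tail bunches and any one vertex bunch lie on a line, distances between vertex bunches lie in $[3/2,5/2]$, each tail bunch is at a common distance of at least $2$ from all vertex bunches, and $\eta$ is less than every distance between bunches.

A set of vertices is \emph{dominating} if every vertex belongs to it or has a neighbour in it. Let $\gamma(G)$ be the least size of such a set.

\begin{lemma}
\label{lem:gadget}
The following hold for $X(G,t)$:
\begin{enumerate}
\item[(i)] Every Voronoi partition with at most $\gamma(G)$ clusters has radius more than $2^t$.
\item[(ii)] If all vertex bunches have the same size, then some Voronoi partition with $\gamma(G)+t+1$ clusters has radius at most $3/2$.
\end{enumerate}
\end{lemma}

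\begin{proof}
A Voronoi partition with no median in the tail has radius at least $2^t+1$. For (i), it thus suffices to show that a Voronoi partition with a median in the tail has more than $\gamma(G)$ clusters.

Let $j$ be least such that $T_j$ contains a median, and suppose that $j\geq 1$. The medians nearest to $T_{j-1}$ are those in $T_j$, so their clusters cover $T_{j-1}$. We have $|T_{j-1}|>|T_j|+\dots+|T_t|$. So one of these clusters has $a$ projects from $T_{j-1}$ and $a'<a$ projects from $T_j\cup\dots\cup T_t$. Replace its median by one of the $a$ projects. The distances to these $a$ projects fall by at least $2^{j-1}-\eta$ each, the distances to the $a'$ projects rise by at most $2^{j-1}$ each, and all other distances fall. The total falls by at least $(a-a')2^{j-1}-a\eta>0$, a contradiction. Hence $T_0$ contains a median.

We claim that the vertices whose bunches contain a median form a dominating set. Suppose that $v$ is not dominated. Then the medians nearest to $B_v$ are those in $T_0$, so their clusters cover $B_v$. Since $B_v$ is more than twice as large as the tail, one of these clusters, say $V$, has $a'$ tail projects and more than $2a'$ projects from $B_v$. Choose a vertex $u$ that maximises $a=|V\cap B_u|$, so that $a>2a'$. Replace the median of $V$ by a project in $V\cap B_u$. The distances to $V\cap B_u$ fall by at least $2-\eta$ each. The other vertex bunches have at most $(n-1)a$ projects in $V$, and the distances to them rise by at most $1/(2n)$ each. The distances to the tail rise by at most $2$ each. The total falls by at least
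\[a(2-\eta)-\frac a2-2a'\geq a-2a'>0,\]
a contradiction. Counting the median in $T_0$, there are at least $\gamma(G)+1$ medians.

For (ii), use a smallest dominating set to split the vertices into $\gamma(G)$ groups, each containing a vertex adjacent to all others in the group. Form one cluster from the bunches of each group, and one from each tail bunch. As the vertex bunches have equal size, the median of a group lies in the bunch of a vertex adjacent to all others in the group. So every project either shares a bunch with its median, or lies in a vertex bunch at distance $3/2$ from its median. In both cases no other median is closer.
\end{proof}

Applying the lemma to a graph without edges gives our first lower bound.

\begin{proposition}
\label{prop:lower}
If $q=m-K\geq 8$, then $\rho(K,m)\geq\frac1{16}\min\{2^K,\,q/\log q\}$.
\end{proposition}

\begin{proof}
Let $t\geq 0$ be largest such that $t+1\leq K$ and $(t+2)2^{t+2}\leq q$. Let $G$ have $t+1$ vertices and no edges. Choose the sizes of the vertex bunches so that $X(G,t)$ has exactly $q+t+1$ projects. Lemma~\ref{lem:gadget} gives $\ell_{t+1}>2^t$. Shortlisting one project from each tail bunch gives $r_{t+1}\leq 2$. Applying Lemma~\ref{lem:pad} $K-t-1$ times, we get $\rho(K,m)\geq 2^{t-1}$.

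By the choice of $t$, either $t=K-1$ or $(t+3)2^{t+3}>q$. Since $2^{t+3}\leq q$, the second case gives $2^{t+3}>q/\log q$. The bound follows in both cases.
\end{proof}

Applying it to arbitrary graphs shows that the constant-factor guarantees known for $k$-median and $k$-centre do not carry over to the median rule.

\begin{theorem}
\label{thm:hard}
Fix $k\geq 1$ and $0<\varepsilon<1$. For unit costs and general metrics, it is NP-hard to approximate the radius of the $k$-median rule within a factor of $m^{1-\varepsilon}$.
\end{theorem}

\begin{proof}
It is NP-hard to decide whether $\gamma(G_0)\leq d$, given a graph $G_0$ with $n_0$ vertices and an integer $d\leq n_0$ \citep{GaJo79}. We may assume that $n_0$ is large in terms of $k$ and $\varepsilon$. Let $t=\lceil(2/\varepsilon)\log n_0\rceil$, and let $G$ consist of $t+1$ disjoint copies of $G_0$, so that $n=(t+1)n_0$. Take $X(G,t)$ with vertex bunches of size $2^{t+2}$, and set $K=(t+1)(d+1)$ and $b=K/k$. This instance has $m<(n+1)2^{t+2}$ projects and can be built in polynomial time.

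If $\gamma(G_0)\leq d$, then $\gamma(G)+t+1\leq K$, so $\ell_K\leq 3/2$ by Lemma~\ref{lem:gadget}. Otherwise $\gamma(G)\geq K$, so $\ell_K>2^t$. The ratio of the two bounds exceeds $m/(6(n+1))$. This exceeds $m^{1-\varepsilon}$, because $m^\varepsilon\geq 2^{t\varepsilon}\geq n_0^2>6(n+1)$.
\end{proof}

\subsection{Proposals on a Line}

We now show that large prices already occur in one dimension. By Lemma~\ref{lem:copies} and the continuity of $r_K$, we may put all projects of a bunch at one position, provided we argue about weak partitions. On a line, at most half of a cluster lies strictly to the left of its median. Summing over clusters gives the following observation.
\begin{itemize}
\item[$(\ast)$] If a bunch $B$ is covered by clusters whose medians lie strictly to its right, then these clusters together contain at least $|B|$ projects strictly to its right.
\end{itemize}

\begin{proposition}
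\label{prop:line}
If $q=m-K\geq 16$ and $K\geq 2\log q$, then there are $m$ distinct projects on a line with $\ell_K/r_K\geq q/(64\log q)$.
\end{proposition}

\begin{proof}
Let $t\geq 0$ be largest such that $(t+2)2^{t+3}\leq q$, and let $n=2t+2$. Then $t+3\leq\log q$, so $n\leq K$ and $2^t>q/(16\log q)$. For $0\leq j\leq t$, put a tail bunch $T_j$ of size $2^{t-j}$ at position $2^j+1$. Put a bunch $B_1$ at position $0$, and for $1\leq i<n$ put $B_{i+1}$ at distance $2+i/n$ to the left of $B_i$. Let $|B_i|=2^{t+1}+i$. This uses fewer than $(n+1)2^{t+2}\leq q$ projects. Enlarge $B_n$ until there are $q+n$ projects. Shortlisting one project from each tail bunch and from each of $B_1,B_3,\ldots,B_{n-1}$ shows that $r_n\leq 3$.

Consider a weak Voronoi partition with a median in the tail, and let $j$ be least such that $T_j$ contains one. If $j\geq 1$, the clusters with medians in $T_j$ cover $T_{j-1}$, which contradicts $(\ast)$. So $T_0$ contains a median. If $B_1$ contains none, the clusters with medians in $T_0$ cover it. This again contradicts $(\ast)$, as $B_1$ is larger than the tail.

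Now suppose that $T_0,B_1,\ldots,B_i$ all contain medians and $B_{i+1}$ does not. The gaps grow towards the left, so the clusters with medians in $B_i$ cover $B_{i+1}$. These clusters contain nothing to the right of $B_i$, because the next bunch on that side contains a median. Since $|B_{i+1}|>|B_i|$, this contradicts $(\ast)$. By induction there are at least $n+1$ medians.

So a weak Voronoi partition with at most $n$ clusters leaves $T_t$ at distance more than $2^t$ from all medians. After a small perturbation, the positions are distinct and $\ell_n/r_n\geq 2^t/4$. Finally, apply Lemma~\ref{lem:pad} $K-n$ times, adding each new project on the line.
\end{proof}

Without a bound on $m$ we can find the exact constant, and we can do so for a larger class of rules. For $\alpha\geq 1$, define
\[f_\alpha(j)=2\alpha\left(\left(1+\frac1\alpha\right)^j-1\right),\qquad\text{so that } f_1(j)=2^{j+1}-2.\]

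\begin{theorem}
\label{thm:exact}
Let $\alpha\geq 1$, $K'\geq K\geq 1$ and $F<f_\alpha(K)$. There is a set of more than $K$ distinct projects on a line for which every $\alpha$-Voronoi partition with at most $K'$ clusters leaves some project at distance more than $F\cdot r_K$ from all medians.
\end{theorem}

\begin{proof}
Fix $1<\lambda<1+1/\alpha$ and $0<\varepsilon<1$. Let $\beta=(1-\alpha(\lambda-1))/\lambda$, so that $0<\beta<1$. Define $K$ intervals $[u_i,v_i]$ of length $2$ by $u_1=0$ and $u_{i+1}=\lambda v_i$. Then $v_K=2(\lambda^K-1)/(\lambda-1)$. Within these intervals choose positions
\[\varepsilon\beta^{K'}=x_1<x_2<\dots<x_N=v_K\]
that include all $K$ midpoints and satisfy $x_{j+1}\leq\lambda x_j$ for all $j<N$. Put a bunch $B_j$ of size $2^{N-j}$ at $x_j$. The midpoints show that $r_K\leq 1$.

Take a weak $\alpha$-Voronoi partition with at most $K'$ clusters. Every bunch is larger than all bunches to its right together. By $(\ast)$, every $B_j$ therefore has a project whose median is at a position at most $x_j$. In particular, there is a median at $x_1$.

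Let $y<y'$ be consecutive positions of medians, with $y'=x_{j+1}$. Some project of $B_j$ has its median at a position at most $x_j$, and hence at most $y$. The $\alpha$-Voronoi condition for this project gives
\[x_j-y\leq\alpha(x_{j+1}-x_j)\leq\alpha(\lambda-1)x_j.\]
Thus $y\geq\beta\lambda x_j\geq\beta y'$. It follows that every median is at a position at most $x_1/\beta^{K'-1}<\varepsilon$. The project at $v_K$ is at distance more than $v_K-\varepsilon$ from all of them.

As $\lambda\to 1+1/\alpha$ and $\varepsilon\to 0$, the value $v_K-\varepsilon$ tends to $f_\alpha(K)$. Choose $\lambda$ and $\varepsilon$ so that it exceeds $F$, and apply Lemma~\ref{lem:copies}.
\end{proof}

\section{Upper Bounds}
\label{sec:upper}

We match the two terms in Theorem~\ref{thm:main} by separate arguments. Both start from a set $Z\subseteq X$ of size $K$ that attains $r_K$. We call its members \emph{sites}, and write $X_z$ for the cell of $z$ with respect to $Z$.

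\subsection{A Bound in Terms of the Shortlist Length}

\begin{proposition}
\label{prop:merge}
For every $\alpha\geq 1$, there is an $\alpha$-Voronoi partition of $X$ with at most $K$ clusters and radius at most $f_\alpha(K)\cdot r_K$.
\end{proposition}

\begin{proof}
Start with the clusters $X_z$. While there are clusters $V,V'$ and a project $p\in V$ with $\delta(p,\med(V))>\alpha\cdot\delta(p,\med(V'))$, merge $V$ and $V'$. This ends in an $\alpha$-Voronoi partition.

We show by induction that a cluster formed from $j$ of the sets $X_z$ has diameter at most $f_\alpha(j)\,r_K$. For $j=1$ this holds because $f_\alpha(1)=2$. Let $\mu=1+1/\alpha$. In a merge we have $\delta(p,\med(V'))\leq\diam(V)/\alpha$, and hence
\[\diam(V\cup V')\leq\mu\cdot\diam(V)+\diam(V').\]
It remains to note that $f_\alpha(i+j)-\mu f_\alpha(i)-f_\alpha(j)=2\alpha(\mu^i-1)(\mu^j-\mu)\geq 0$ for all $i,j\geq 1$.
\end{proof}

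\noindent So Theorem~\ref{thm:exact} is tight for all $\alpha$, $K$ and $K'$.

\subsection{A Bound in Terms of the Number of Rejected Proposals}

\begin{theorem}
\label{thm:upper}
In every metric space with $m>K$ projects, the ratio $L=\ell_K/r_K$ satisfies $L\log L\leq 2000\,(m-K)$.
\end{theorem}

\noindent We have not tried to optimise the constant. Scale the metric so that $r_K=1$ and $\ell_K=L$, and let $h=q/L$. We must show that $\log L\leq 2000h$. The theorem is immediate if $L<32$, so assume $L\geq 32$. Then $K\geq 2$ by Proposition~\ref{prop:merge}.

A site $z$ is \emph{occupied} in a set $S$ if $S\cap X_z\neq\emptyset$, and \emph{vacant} otherwise. The proof has three steps. First we show that moves starting from $Z$ never leave more than $O(h)$ sites vacant. If $\log L$ is much larger than $h$, we can then find a distance scale near which nothing changes. Finally we show that the moves cannot get past this scale, so they end in a Voronoi partition of radius less than $L$.

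For a site $z$, let $g(z)=\max\{1,\delta(z,Z\setminus\{z\})\}$. Call $z$ \emph{crowded} if $g(z)\leq 4$, and \emph{remote} otherwise. If $z$ is remote, $p\in X_z$ and $p'\notin X_z$, then
\begin{equation}
\label{eq:remote}
\delta(p,p')\geq g(z)-2>g(z)/2>2.
\end{equation}

\begin{lemma}
\label{lem:vacant}
We have $h\geq 1$, and the following hold:
\begin{enumerate}
\item[(i)] $\sum_{z:\,g(z)\leq L/8}1/g(z)\leq 16h$. In particular, at most $64h$ sites are crowded.
\item[(ii)] If $|S|=K$ and $\Phi(S)\leq q$, then at most $104h$ sites are vacant in $S$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:moves}, some set $S^*$ that minimises $\Phi$ among sets of size $K$ is the set of medians of a Voronoi partition. So some project $p$ has $\delta(p,S^*)\geq L$. Hence $L\leq\Phi(S^*)\leq\Phi(Z)\leq q$, and $h\geq 1$.

Let $V_s$ be the cells of $S^*$. Replacing $s\in S^*$ by $p$ saves at least $L$ on $p$, loses at most $\delta(s,S^*\setminus\{s\})$ on each other project of $V_s$, and loses nothing elsewhere. By optimality,
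\begin{equation}
\label{eq:swap}
|V_s|\cdot\delta(s,S^*\setminus\{s\})\geq L\qquad\text{for all } s\in S^*.
\end{equation}
Since $\sum_s(|V_s|-1)=q$, the cells of size at least $2$ have total size at most $2q$. If $s$ lies in the same set $X_z$ as another member of $S^*$, then \eqref{eq:swap} gives $|V_s|\geq L/2$. So there are at most $4h$ such members. As $|S^*|=|Z|$, at most $4h$ sites are vacant in $S^*$.

For each site vacant in $S^*$, mark one nearest occupied site. Call a site \emph{exceptional} if it is vacant in $S^*$ or marked. There are at most $8h$ exceptional sites. Let $z$ be any other site. Fix $s\in S^*\cap X_z$ and write $V(z)=V_s$; distinct sites get distinct cells. Let $z'$ be a nearest other site to $z$. Either $z'$ is occupied, or the site marked for $z'$ differs from $z$ and is within $g(z)$ of $z'$. In both cases, an occupied site other than $z$ is within $2g(z)$ of $z$. Hence $\delta(s,S^*\setminus\{s\})\leq 2g(z)+2\leq 4g(z)$, and \eqref{eq:swap} gives
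\begin{equation}
\label{eq:cell}
|V(z)|\cdot g(z)\geq L/4.
\end{equation}

If $z$ is not exceptional and $g(z)\leq L/8$, then \eqref{eq:cell} gives $|V(z)|\geq 2$ and $1/g(z)\leq 4|V(z)|/L$. These sites contribute at most $8q/L=8h$ to the sum in (i). The exceptional sites contribute at most $8h$ more. Crowded sites have $g(z)\leq 4\leq L/8$, so (i) follows.

For (ii), call a remote site $z$ \emph{light} if $|X_z|\,g(z)<L/8$, and \emph{heavy} otherwise. If $z$ is light and not exceptional, then \eqref{eq:cell} gives $|V(z)\setminus X_z|\,g(z)\geq L/8$. By \eqref{eq:remote}, the cell $V(z)$ then contributes at least $L/16$ to $\Phi(S^*)\leq q$. So there are at most $16h$ such sites. If $z$ is heavy and vacant in $S$, then by \eqref{eq:remote} the set $X_z$ contributes at least $L/16$ to $\Phi(S)\leq q$. So there are at most $16h$ of these as well. Adding the crowded and the exceptional sites gives $(16+16+64+8)h=104h$.
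\end{proof}

Now fix a maximal sequence of moves starting from $Z$, and call the sets it visits \emph{states}. Every state $S$ has $\Phi(S)\leq\Phi(Z)\leq q$. If a move replaces $s\in X_y$ by $x\in X_z$, we say that it goes \emph{from $y$ to $z$}. Since $s$ is a nearest member of the current state to $x$, we have two facts.
\begin{itemize}
\item[(M1)] If a move goes from $y$ to $z$ and the site $z'$ is occupied just before it, then $\delta(y,z)\leq\delta(x,s)+2\leq\delta(z,z')+4$.
\item[(M2)] If $z$ is remote, then no state has two members in $X_z$. Indeed, by \eqref{eq:remote}, a move to an occupied remote site must come from that same site.
\end{itemize}

The \emph{surplus} of a set $A\subseteq Z$ in a state $S$ is
\[\sigma_S(A)=\sum_{z\in A}\big(|S\cap X_z|-1\big).\]
For a partition $\Q$ of $Z$, let
\[D_S(\Q)=\sum_{A\in\Q}\max\{\sigma_S(A),0\}=\sum_{A\in\Q}\max\{-\sigma_S(A),0\}.\]
The two sums agree because $\sigma_S(Z)=0$. Coarsening $\Q$ cannot increase $D_S(\Q)$, and a move increases it by at most $1$.

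For $t\geq 0$, let $\Q_t$ be the partition of $Z$ into the connected components of the graph that joins sites at distance at most $t$. We use three counts:
\begin{itemize}
\item $H(t)$ is the maximum of $D_S(\Q_t)$ over all states $S$;
\item $J(t)$ is the number of classes of $\Q_t$ that contain a crowded site;
\item $M(t)$ is the number of sites with $g(z)\leq t$.
\end{itemize}
Both $H$ and $J$ are non-increasing. Since $D_S(\Q_0)$ counts the vacant sites, Lemma~\ref{lem:vacant} gives $H(0)\leq 104h$ and $J(0)\leq 64h$.

\begin{lemma}
\label{lem:scale}
If $\log L>2000h$, then there is a power of two $\theta$ with $4\leq\theta\leq L/64$ such that:
\begin{enumerate}
\item[(a)] $H(\theta)=H(8\theta)$ and $J(\theta)=J(8\theta)$;
\item[(b)] $\int_0^\theta(H(t)-H(\theta))\,dt\leq\theta$;
\item[(c)] $M(8\theta)<\theta/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
There are more than $\log L-8>1992h$ powers of two in the given range. All sums over $\theta$ below run over these candidates.

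The function $H+J$ is non-negative, integer-valued, non-increasing and at most $168h$. Each of its drops lies in at most three of the intervals $(\theta,8\theta]$. So (a) fails for at most $504h$ candidates.

The step function $H$ is right-continuous and vanishes for large $t$. We can thus write $H(t)=|\{i: t_i>t\}|$ for a list of at most $104h$ positive numbers $t_i$. The integral in (b) equals $\sum_{i:\,t_i\leq\theta}t_i$, and
\[\sum_\theta\frac1\theta\sum_{i:\,t_i\leq\theta}t_i=\sum_i t_i\sum_{\theta\geq t_i}\frac1\theta\leq 2\cdot 104h.\]
So (b) fails for at most $208h$ candidates.

Finally, $8\theta\leq L/8$ for every candidate, so Lemma~\ref{lem:vacant} gives
\[\sum_\theta\frac{M(8\theta)}{\theta}\leq\sum_{z:\,g(z)\leq L/8}\frac{16}{g(z)}\leq 256h.\]
So (c) fails for at most $1024h$ candidates. In total, at most $1736h$ candidates are excluded.
\end{proof}

At such a scale, a class with non-negative surplus is well covered whenever $D_S(\Q_\theta)$ is close to its maximum.

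\begin{lemma}
\label{lem:cover}
Let $\theta$ be as in Lemma~\ref{lem:scale}. Let $S$ be a state with $D_S(\Q_\theta)\geq H(\theta)-1$, and let $A\in\Q_\theta$ satisfy $\sigma_S(A)\geq 0$. Then every site of $A$ is within distance $2\theta$ of a site occupied in $S$.
\end{lemma}

\begin{proof}
For $0\leq t<\theta$, let $v(t)$ be the number of classes of $\Q_t$ inside $A$ in which all sites are vacant. Each of them has surplus at most $-1$, while $A$ has non-negative surplus. Comparing negative surpluses within each class of $\Q_\theta$, we get
\[v(t)\leq D_S(\Q_t)-D_S(\Q_\theta)\leq H(t)-H(\theta)+1.\]
By (b), it follows that $\int_0^\theta v(t)\,dt\leq 2\theta$.

As $\sigma_S(A)\geq 0$, some site of $A$ is occupied. In the complete graph on $A$ with edge lengths $\delta$, contract all occupied sites into a root and take a minimum spanning tree. In the contracted graph, the edges of length at most $t$ form $v(t)+1$ components if $t<\theta$, and one component if $t\geq\theta$. By the algorithm of \citet{Krus56}, the tree has exactly $v(t)$ edges longer than $t$ for $t<\theta$, and none longer than $\theta$. Its total length is therefore $\int_0^\theta v(t)\,dt\leq 2\theta$. The path in this tree from any site to the root ends at an occupied site, and the triangle inequality completes the proof.
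\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Suppose that $\log L>2000h$, and take $\theta$ from Lemma~\ref{lem:scale}. We will show that $H(\theta)=0$. Then every class of $\Q_\theta$ has surplus $0$ in the last state. By Lemma~\ref{lem:cover}, every project is within $2\theta+2<L$ of that state. By Lemma~\ref{lem:moves}, this contradicts $\ell_K=L$.

\medskip

We first build a partition between $\Q_\theta$ and $\Q_{8\theta}$. Call a class of $\Q_\theta$ a \emph{source} if it contains a crowded site. Let $U$ be the union of the sources, and let $W=Z\setminus U$. Since $J(\theta)=J(8\theta)$, each class of $\Q_{8\theta}$ contains at most one source.

Let $\Gamma_t$ be the graph on $W$ that joins sites at distance at most $t$. At most $M(8\theta)$ sites have a neighbour in $\Gamma_{7\theta}$. By (c), the number of components of $\Gamma_t$ therefore falls by less than $\theta/4$ as $t$ goes from $6\theta$ to $7\theta$. Split this range into $\theta/4$ steps of length $4$. In one of the steps the number does not fall. So there is $\tau$ with $6\theta\leq\tau\leq 7\theta-4$ such that $\Gamma_\tau$ and $\Gamma_{\tau+4}$ have the same components.

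Define a graph $\Gamma$ on $Z$ by joining two sites if their distance is at most
\[
\begin{cases}
\theta&\text{when both are in $U$,}\\
3\theta&\text{when one is in $U$ and one is in $W$,}\\
\tau&\text{when both are in $W$.}
\end{cases}
\]
Let $\Q$ be the partition of $Z$ into the components of $\Gamma$. It is coarser than $\Q_\theta$ and finer than $\Q_{8\theta}$. By (a), the maximum of $D_S(\Q)$ over all states equals $H(\theta)$.

\medskip

Suppose that $H(\theta)\geq 1$. Since $D_Z(\Q)=0$, there is a first move, from a state $S$ to a state $S'$, after which $D_{S'}(\Q)=H(\theta)$. Let it go from $y$ to $z$, and let $B\in\Q$ be the class of $z$. The move increases $D(\Q)$, so
\[y\notin B\qquad\text{and}\qquad\sigma_{S'}(B)\geq 1.\]
We have $H(\theta)=D_{S'}(\Q)\leq D_{S'}(\Q_\theta)\leq H(\theta)$, so equality holds throughout. Hence no class of $\Q_\theta$ inside $B$ has negative surplus in $S'$.

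All sites in $W$ are remote. By (M2), a class inside $W$ has surplus at most $0$, with equality only if all its sites are occupied. So $B$ contains a source $A$, and this source is unique. Moreover, $\sigma_{S'}(A)\geq 1$, and every site of $B\setminus A$ is occupied in $S'$.

Undoing the move, we find that $\sigma_S(A)\geq 0$, that $D_S(\Q_\theta)\geq H(\theta)-1$, and that every site of $B\setminus A$ other than $z$ is occupied in $S$. In particular, Lemma~\ref{lem:cover} applies to $S$ and $A$. We now bound $\delta(y,z)$ by (M1). If $z\notin A$, then $z\in W$, and $z$ has a neighbour in $\Gamma$ because $B$ is connected. So there are three cases.
\begin{itemize}
\item If $z\in A$, then $\delta(y,z)\leq 2\theta+4\leq 3\theta$.
\item If $z\in W$ has a neighbour in $A$, then $\delta(y,z)\leq 3\theta+2\theta+4\leq\tau$.
\item If $z\in W$ has a neighbour in $B\setminus A$, then this neighbour is occupied in $S$, and $\delta(y,z)\leq\tau+4$.
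\end{itemize}
In every case $\delta(y,z)\leq 8\theta$, so $y$ lies in the class of $\Q_{8\theta}$ that contains $B$. The only source in that class is $A$, and $y\notin B$, so $y\in W$. In the first case, $y$ and $z$ are then adjacent in $\Gamma$. In the other two cases, they are adjacent in $\Gamma_{\tau+4}$, hence connected in $\Gamma_\tau$, and hence connected in $\Gamma$. Thus $y\in B$, a contradiction. So $H(\theta)=0$, as required.
\end{proof}

We can now assemble the main result.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:merge} and Theorem~\ref{thm:exact}, with $\alpha=1$, give $\sup_m\rho(K,m)=2^{K+1}-2$. By Theorem~\ref{thm:upper}, every instance has $L\leq\sqrt{q+1}$ or $L\leq 4000q/\log(q+1)$. Hence $\rho(K,m)=O(q/\log(q+1))$. The matching lower bound is Proposition~\ref{prop:lower} for $q\geq 8$, and follows from $\rho(K,m)\geq 1$ for $q<8$.
\end{proof}

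\section{Conclusion}

We have determined how well a shortlist can cover a set of equally expensive proposals, if every representative must be a median and every proposal must go to a nearest representative. Table~\ref{tab:summary} collects the bounds. The median rule has the least radius among all rules with these two properties, so no other such rule can avoid the loss.

\begin{table}[ht]
\centering
\small
\begin{tabular}{llll}
\toprule
Setting & Worst-case ratio to $r_K$ & Lower bound & Upper bound\\
\midrule
Any metric & $\Theta(\min\{2^K,q/\log(q+1)\})$ & Prop.~\ref{prop:lower} & Prop.~\ref{prop:merge}, Thm.~\ref{thm:upper}\\
Line, $K\geq 2\log q$ & $\Theta(q/\log(q+1))$ & Prop.~\ref{prop:line} & Thm.~\ref{thm:upper}\\
Unrestricted $m$ & $2^{K+1}-2$ & Thm.~\ref{thm:exact} & Prop.~\ref{prop:merge}\\
Same, $\alpha$-Voronoi & $2\alpha((1+1/\alpha)^K-1)$ & Thm.~\ref{thm:exact} & Prop.~\ref{prop:merge}\\
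\bottomrule
\end{tabular}
\caption{The price for unit costs, with $q=m-K$. The last two rows hold both on a line and for arbitrary metrics, and also if the rule may use any fixed number $K'\geq K$ of places.}
\label{tab:summary}
\end{table}

An organiser who wants a constant worst-case guarantee can obtain one by giving up either property. Farthest-first traversal finds, in polynomial time, $K$ proposals that cover all others within $2r_K$ \citep{Gonz85}. Assigning each proposal to its nearest one keeps the second property. Shortlisting the medians of these cells instead keeps the first, with radius at most $4r_K$.

Two questions remain. We have not determined the order of the price on a line when $K<2\log(m-K)$. Also, our lower bounds rely on large bunches of nearly identical proposals. It would be useful to know how much of the loss remains when such duplicates are merged before the rule is applied.

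\end{document}
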